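# Noise-Injected SGD for ReLU Networks on Linearly Separable Data: Tight Lower Bounds and a Noise Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Giannakis, and Chen showed that stochastic gradient descent (SGD) trains a two-layer ReLU network to zero hinge loss on linearly separable data, once Gaussian noise is added inside some of the activity indicators. Their upper and lower bounds on the number of non-zero updates differ by a factor of order $k^2$, where $k$ is the width. This paper shows that their upper bound is tight, and that the noise level decides which bound is attained. Let $\bar\gamma$ be the noise level relative to the natural size of a trained neuron. For every $\bar\gamma$ below a threshold that *does not depend on the width*, we construct a polynomial-size training set on which the algorithm, started at zero and cycling through the data, attains the upper bound up to an absolute constant. It also needs $\exp(\Theta(k^2/\bar\gamma^2))$ passes to fit this set. When $\bar\gamma$ exceeds an absolute constant, both counts are bounded independently of $k$. A second construction shows that, for small noise, the upper bound is tight at every even width and also under uniform sampling.

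## 1 Introduction

The Perceptron theorem bounds the number of updates on linearly separable data in terms of the margin alone [8]. A similar bound holds for SGD on two-layer leaky ReLU networks of any width [2]. With ReLU activations, SGD can halt at a positive loss, because a sample on which all neurons are inactive produces no gradient. Wang, Giannakis, and Chen [11] removed this obstacle by adding noise of standard deviation $\gamma$ inside the activity indicators of the neurons whose output sign agrees with the label.

Let $B$ bound the norm of a linear separator, and let $\eta$ be the step size and $v\in\mathbb R^k$ the fixed second layer. Define

$$T_*:=\frac{B^2}{\eta\|v\|_2^2},\qquad \bar\gamma:=\frac{\gamma\|v\|_1}{B}.\tag{1}$$

Suppose that $v$ is balanced, the initialization is zero, and $\eta\|v\|_2^2\le1$. Then [11] gives an upper bound of $3k^2T_*$ non-zero updates at every noise level, and an example that needs $T_*$. The gap is attributed there to the cost of escaping local minima, but no example shows that this cost is ever incurred.

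There is reason to expect that it is not. Zero loss is achievable with neurons of norm $2B/\|v\|_1$, and such a neuron passes its noisy indicator with probability at least $\Phi(-2/\bar\gamma)$. The noise thus seems to act as a leaky slope, which suggests a width-independent bound for every fixed $\bar\gamma>0$. We show that this expectation is false. Our contributions are:

- **c1)** A lower bound of $\Omega(k^2T_*)$ non-zero updates from zero initialization, matching the upper bound of [11], whenever $\bar\gamma\le c/\sqrt{\log T_*}$ and the network is wide enough;
- **c2)** A lower bound of $\exp(\Omega(k^2/\bar\gamma^2))$ passes on the same data, with an upper bound matching the exponent; and
- **c3)** A lower bound of $k^2T_*/18$ for small noise and a small initialization, valid at every even width and under both sampling rules of [11].

Together with a short complementary estimate for large noise, c1) and c2) give the following worst-case behavior.

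| Noise level | Non-zero updates | Passes to zero loss |
|---|---|---|
| $\bar\gamma\ge350$ | $\Theta(T_*)$ | $O(T_*)$ |
| $\bar\gamma\le c/\sqrt{\log T_*}$ | $\Theta(k^2T_*)$ | $\exp(\Theta(k^2/\bar\gamma^2))$ |

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 gives the construction and the main theorem, Section 5 treats c3), and Section 6 concludes. All proofs are in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\sigma(z):=\max\{0,z\}$, and $\Phi$ is the standard Gaussian distribution function. The letters $c,c',C$ denote positive absolute constants.

## 2 Related Work

The closest results are those of [11] and of Brutzkus, Globerson, Malach, and Shalev-Shwartz [2]. In our regime, the latter bound the number of updates by $O(T_*/\alpha^2)$ for leaky slope $\alpha$. The lower bounds in both papers do not grow with $k$ when $T_*$ is fixed, and we know of no stronger published lower bound for the algorithm of [11].

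The leaky ReLU analysis has since been extended to the cross-entropy loss [9] and to label noise [5]. Guarantees for ReLU networks near a Gaussian initialization appear in [7]. Dead neurons are known to obstruct SGD in deep narrow networks [3] and to arise from label noise [4], and surrogate gradients have been proposed to revive them [6]. In our examples the labels are clean, and a dead neuron always has a positive chance of revival.

Our upper bounds reuse the Perceptron argument of [8], [2], [11]. Comparing interacting particles with independent copies is a standard device from propagation of chaos [10]. The picture of particles that leave shallow traps and collect in deeper ones is familiar from Bouchaud's trap model [1], although no result about that model is used.

## 3 Problem Formulation

A list of $n$ samples $(x,y)\in\mathbb R^d\times\{\pm1\}$, with repetitions allowed, is *$B$-separable* if there is an $\omega^*$ with $\|\omega^*\|\le B$ such that every sample obeys $\|x\|\le1$ and $y\langle\omega^*,x\rangle\ge1$.

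The network is $f(x)=\sum_{j=1}^kv_j\sigma(\langle w_j,x\rangle)$, and $W$ is the matrix with rows $w_j$. Throughout, $k$ is even, half of the $v_j$ equal $v_0>0$, the others equal $-v_0$, and $\eta\|v\|_2^2\le1$. The *sign* of neuron $j$ is that of $v_j$.

The algorithm of [11] either cycles through the list or samples from it uniformly. On a sample $(x,y)$, it sets

$$w_j\leftarrow w_j+\eta\,\mathbf 1_{\{yf(x)<1\}}\,\mathbf 1_{\{\langle w_j,x\rangle+\epsilon_j\ge0\}}\,y\,v_j\,x.\tag{2}$$

Here $\epsilon_j\sim\mathcal N(0,\gamma^2)$ independently if $yv_j>0$, and $\epsilon_j=0$ otherwise. An iteration is a *violation* if $yf(x)<1$, and a *non-zero update* if $W$ changes.

In the constructions and proofs, weights are measured in units of $\eta v_0$. Put

$$\theta:=\frac1{\eta v_0^2}=\frac{kT_*}{B^2}\ge k,\qquad s:=\frac{\gamma}{\eta v_0}=\frac{\bar\gamma T_*}{B}.$$

A violation then means that $\sum_j\operatorname{sgn}(yv_j)\,\sigma(\langle w_j,x\rangle)<\theta$. At a violation:

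- each neuron of sign $y$ adds $x$ with probability $\Phi(\langle w_j,x\rangle/s)$;
- each neuron of sign $-y$ subtracts $x$ if $\langle w_j,x\rangle\ge0$.

We use two facts from the proof of [11, Thm. 1].

- **F1)** A non-zero update raises $\|W\|_F^2$ by at most $k+2\theta\le3\theta$.
- **F2)** Each update of a single neuron raises $\sum_j\operatorname{sgn}(v_j)\langle w_j,\omega^*\rangle$ by at least $1$. This sum is at most $\sqrt kB\|W\|_F$.

From $W^0=0$, they imply that at most $3k\theta B^2=3k^2T_*$ non-zero updates occur.

## 4 Main Results

### 4.1 Training set

For F1) and F2) to be nearly tight, the neurons must be trained essentially one at a time. We achieve this with pairs of samples. The first, a *pump*, occasionally revives a dead neuron and makes it grow. The second, a *fold*, has the opposite label and leaves that neuron dead again, with a much more negative pre-activation than before.

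Fix $K:=10^4$, $A:=K^2$, and $M:=10^{5A}$. Let $\beta:=B/3$ and $\Lambda_*:=K^{A+1}/\beta$. Define integers $t_1<\dots<t_r$ downward by

$$t_r:=\Big\lfloor\frac{\theta}{10^6M\Lambda_*}\Big\rfloor,\qquad t_{i-1}:=\lfloor t_i^{1/400}\rfloor,$$

where $t_1$ is the last term that is at least $T_*^2$. Put $\Lambda_i:=1/50$ for $i<r$, $\Lambda_r:=\Lambda_*$, and $y_i:=(-1)^{r-i}$ for $-1\le i\le r$.

The vectors $e_+,e_-,e_\dagger,b_{-1},\dots,b_r$ and all vectors $\xi$ below are orthonormal. The list has three parts.

**Prologue.** With $m:=\lfloor T_*/100\rfloor$, list $m$ copies of $(z_{-1}/\beta,\,y_{-1})$ and then $m$ copies of $(z_0/\beta,\,y_0)$, where

$$z_{-1}:=e_{y_{-1}}-b_{-1},\qquad z_0:=e_{y_0}-2e_{y_{-1}}-b_0-b_{-1}.$$

**Stages $i=1,\dots,r$.** Write $t=t_i$ and $y=y_i$. A *round* with parameters $(u,\lambda)$ takes a new vector $\xi$ and sets

$$a:=2u\,b_{i-2}+2b_i,\qquad p:=e_y+a+40\xi,\qquad q:=e_{-y}+a+8b_{i-1}+20\xi.\tag{3}$$

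It lists $t^9$ copies of the pump $(\lambda p,\,y)$, followed by $2t^9$ copies of the fold $(q/50,\,-y)$. A *level* consists of $t^{40}$ rounds with the same parameters. The stage consists of:

1. *heating levels* $(u_\ell,\lambda(u_\ell))$, where $\lambda(u):=u\Lambda_i+(1-u)/\beta$ and the deterministic numbers $1=u_0>u_1>\dots>u_N=0$ are chosen in Appendix B;
2. *cooling levels* $(0,K^\ell/\beta)$ for $\ell=1,\dots,A$.

**Probe.** The last sample is $(x_\dagger,+1)$ with $x_\dagger:=(e_-+e_\dagger)/2$.

For large $B$, all inputs lie in the unit ball, and the list is $B$-separable with $\omega^*=\beta(e_+-e_-+2e_\dagger)$.

### 4.2 Lower bound

**Theorem 1 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $B\ge C$, $k\ge T_*^C$, and $0<\bar\gamma\le c/\sqrt{\log T_*}$. Then the list of Section 4.1 has $n,d\le k^{90}$. If algorithm (2) cycles through it from $W^0=0$, then with probability at least $1-k^{-1/2}$:*

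1. *it makes at least $c\,k^2T_*$ non-zero updates in the first pass; and*
2. *the training loss stays positive for at least $\exp(c\,k^2/\bar\gamma^2)$ passes.*

The condition on the noise does not involve $k$. For instance, take $v_0=1/k$ and $\eta=k$. Then $T_*=B^2$, and the theorem applies to any fixed $\gamma\le c'B/\sqrt{\log B}$ at all large widths. The list depends on $\gamma$, but not on the realization of the noise.

The proof, given in Appendix A, rests on a feedback loop. As long as the loss is positive, the neurons evolve independently. If their pre-activations are very negative, only a small fraction revives in any one round. That fraction can grow large before the loss vanishes, and the fold then makes its pre-activations far more negative. The heating levels lead all neurons of one sign through this process, a few at a time, so the next stage of that sign can use smaller fractions and larger weights. In the last stage, the neurons are trained singly.

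The main difficulty is that, at a fixed noise level, a constant fraction of the neurons behaves atypically early on. Left alone, these neurons could fit the data by themselves. Each stage must therefore recapture neurons from arbitrary positions, with a failure probability far below the reciprocal of the length of the next two stages. The cooling levels serve this purpose.

**Remark 1.** The stopping rule of [11] halts after $P$ passes without a non-zero update. Since at most $3k^2T_*$ such updates occur, it fires within $(3k^2T_*+1)(P+1)$ passes. On our list, it therefore returns a sub-optimal network with high probability unless $P\ge\exp(\Omega(k^2/\bar\gamma^2))$.

### 4.3 Upper bounds

The next estimates, proved in Appendix D, show that Theorem 1 has the right exponent and nearly the right range of noise levels.

**Proposition 1.** *Run (2) from $W^0=0$ on any $B$-separable list, under either sampling rule.*

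1. *If $\bar\gamma\ge350$, then at most $10^4T_*$ violations occur, with probability at least $1-e^{-8T_*}$.*
2. *For every $\bar\gamma>0$, the expected number of violations is at most $3k^2T_*/\Phi(-5k/\bar\gamma)$.*

Every pass that begins with a positive loss contains a violation. Combining Theorem 1, Proposition 1, and the $\Omega(T_*)$ example of [11, Thm. 2] gives the following.

**Corollary 1 (Noise threshold).** *Let $B\ge C$ and $k\ge T_*^C$, and run (2) cyclically from $W^0=0$. In the worst case over $B$-separable lists, the median numbers of non-zero updates and of passes are as in the table of Section 1.*

## 5 Arbitrary Width and Uniform Sampling

The constants in Theorem 1 are enormous, and its proof uses the order of the samples. If the noise may be small and the initialization slightly non-zero, a simpler example avoids both restrictions.

**Theorem 2 (Every width).** *Let $B\ge12$, let $k$ be even, and let $\delta>0$. For either sampling rule, there are a $B$-separable list in dimension $k/2+2$ and an initialization with rows of norm at most $5\eta v_0/B$ with the following property. For all sufficiently small $\gamma>0$, algorithm (2) makes at least $k^2T_*/18$ non-zero updates with probability at least $1-\delta$.*

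The proof is in Appendix C. From this initialization, F1) and F2) allow at most $4k^2T_*$ non-zero updates, so the example is optimal within a factor of $72$.

The generalization bound of [11] is proportional to the worst-case number of non-zero updates. Theorems 1 and 2 show that its factor $k^2$ cannot be removed by a better update count valid at all noise levels. They do not give a lower bound on the test error.

## 6 Conclusions

Both ends of the $k^2$ gap in [11] are attained, and a change of the noise level by a width-independent factor moves the algorithm from one end to the other. The same change turns a width-independent number of passes into an exponential one. It remains open whether the factor $\sqrt{\log T_*}$ between the two regimes can be removed, and whether the threshold is the same under uniform sampling.

## Appendix A: Proof of Theorem 1

We fix $c$ small and then $C$ large. Every $t_i$ then exceeds any absolute constant needed below, $r\ge3$, $\Lambda_*\le1/50$, and

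$$T_*^2\le t_1\le T_*^{1000},\qquad t_i^{400}\le t_{i+1}\le t_i^{500},\qquad k\le t_r\le k^{1.01},\tag{4}$$

$$\beta\le t_i^{1/4},\qquad \beta s\le t_i^{1/2},\qquad 10^6M\Lambda_it_i\le\theta.\tag{5}$$

Define $D_i$ by $\Phi(-D_i)=t_i^{-22}$, so that $6\sqrt{\log t_i}\le D_i\le7\sqrt{\log t_i}$. We often use $\Phi(-z)\le e^{-z^2/2}$ for $z\ge0$. Until Step 4, we consider only the first pass, up to but excluding the probe.

**Isolated neurons.** Attach to each neuron an *isolated* copy, driven by the same noise but trained as a one-neuron network. On a sample of its own sign, the copy adds $x$ if $\langle w,x\rangle<\theta$ and its noisy indicator equals one. On a sample of the opposite sign, it subtracts $x$ if $\langle w,x\rangle\ge0$.

The copies are independent. They coincide with the true neurons as long as, at each iteration, one of the following holds for the copies:

- **(I)** the activations of the neurons of sign $y$ sum to less than $\theta$;
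- **(II)** all neurons but at most one have negative pre-activation and make no update.

Indeed, under (I) the network and all one-neuron networks see a violation. Under (II), the network's output is that of the exceptional neuron, and the indicators of the others vanish. Steps 1–3 concern the isolated copies.

**Coordinates.** For a neuron of sign $y$, put

$$\pi:=\langle w,e_y\rangle,\qquad \phi:=-\langle w,e_{-y}\rangle,\qquad \nu:=\pi+\phi.$$

By inspection, an update on any sample $x\ne x_\dagger$ decreases neither $\pi$ nor $\phi$. It raises $\nu$ by an amount between $\max\{1/\beta,\|x\|/50\}$ and $1$. Hence

$$\pi,\phi\ge0,\qquad \nu/\sqrt2\le\|w\|\le50\nu.\tag{6}$$

A neuron is *quiet* in a round if it makes no update and has negative pre-activation on both samples. A neuron of sign $y_i$ is *ready* for stage $i$ if, at the start of that stage,

$$\Lambda_i\big(\pi+2\langle w,b_{i-2}\rangle\big)\le-sD_i,\qquad \langle w,b_{i-1}\rangle\le0.$$

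It is *parked* after stage $i$ if, at the end of that stage,

$$\pi+2\langle w,b_i\rangle\le-H_i,\qquad \langle w,b_{i-1}\rangle\le0,\qquad \phi>0.$$

Here $H_i:=KsD_i/\Lambda_*$ for $i\ge1$. Stage $0$ means the prologue, and $H_0:=m/(4\beta)$.

The following lemma is proved in Appendix B.

**Lemma 1.** *Let $1\le i\le r$ and $t=t_i$. Suppose that at most $t$ samples precede stage $i$, and that an isolated neuron of sign $y_i$ is ready with probability at least $1-t^{-100}$. Then the $u_\ell$ can be chosen so that at most $t^{85}$ samples are listed by the end of the stage, and the following hold for an event $\mathcal G$ that depends only on this neuron and has probability at least $1-t^{-A}$.*

- *a) On $\mathcal G$, we have $\|w\|\le4t^9$ throughout the stage, and the neuron is parked after it.*
- *b) Let $\chi_\tau$ be the probability that $\mathcal G$ holds and the neuron is not quiet in round $\tau$. Then $\chi_\tau\le t^{-10}$ and $\sum_\tau\chi_\tau\le3t^2$.*
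- *c) With probability at least $1-2t^{-2}$, there is a round in which the neuron makes at least $400t/\Lambda_i$ updates and $\phi$ grows by at least $600t$.*

**Step 1: Chaining the stages.** We show by induction that, for $1\le i\le r$,

$$\begin{aligned}&\mathbb P(\text{a neuron of sign }y_i\text{ is ready for stage }i)\ge1-t_i^{-100},\\&\mathbb P(\text{a neuron of sign }-y_i\text{ is quiet throughout stage }i)\ge1-t_i^{-100}.\end{aligned}\tag{7}$$

Since $2m\le t_1$ and $t_i^{85}\le t_{i+1}$, Lemma 1 then applies to each stage in turn.

We have $\|z_{-1}\|^2=2$, $\|z_0\|^2=7$, and $\langle z_{-1},z_0\rangle=-1$. So the pre-activation of a neuron on a prologue sample of its own sign lies in $[0,(7m+1)/\beta^2]\subseteq[0,\theta/k]$. Thus (I) holds during the prologue. By Hoeffding's inequality, the neuron adds $g\ge m/4$ of these samples, except with probability $e^{-m/8}$. In that case:

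- a neuron of sign $y_{-1}=y_1$ ends at $gz_{-1}/\beta$, where $\pi+2\langle w,b_{-1}\rangle\le-H_0$ and $\langle w,b_0\rangle=0$;
- a neuron of sign $y_0$ ends at $(gz_0-z_{-1})/\beta$, and is parked.

Now let a neuron be parked after stage $i$, with $0\le i<r$. Until it moves, the vectors (3) of stage $i+1$ satisfy

$$\langle w,p\rangle=-\phi+2u\langle w,b_{i-1}\rangle<0,\qquad \langle w,q\rangle=\pi+2u\langle w,b_{i-1}\rangle+8\langle w,b_i\rangle\le-H_i.$$

It is therefore quiet throughout stage $i+1$, except with probability $t_{i+1}^{85}\Phi(-H_i/(50s))$. If it is quiet, then $\langle w,b_{i+1}\rangle=0$, and it is ready for stage $i+2$ provided that $\Lambda_{i+2}H_i\ge sD_{i+2}$.

For $i\ge1$, both $H_i/(50s)$ and $\Lambda_{i+2}H_i/s$ are at least $KD_i$, and $KD_i\ge D_{i+2}$ by (4). The total failure probability is at most $2t_i^{-A}$. This is below $t_{i+1}^{-100}$, and below $t_{i+2}^{-100}$ when stage $i+2$ exists.

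For the prologue, we have $\Lambda_1=\Lambda_2=1/50$, $\log t_2=O(\log T_*)$, and

$$\frac{H_0}{50s}\ge\frac1{7000\,\bar\gamma}\ge\frac{\sqrt{\log T_*}}{7000\,c}.$$

For small $c$ and large $C$, this exceeds $D_1$ and $D_2$, and the total failure probability is at most $t_2^{-100}$. This proves (7).

**Step 2: Stages before the last.** Fix an iteration $(x,y)$ in a stage $i<r$, and let $t=t_i$. The activation of a neuron of sign $y$ lies in $[0,t^{85}]$. If $y=y_i$, its mean is at most $4t^9t^{-10}+t^{85-A}\le1$ by Lemma 1. If $y=-y_i$, its mean is at most $t^{85-100}\le1$ by (7).

There are $k/2$ such independent neurons, and $\theta\ge k$. By Chebyshev's inequality, (I) fails with probability at most $2t^{85}/k$. Hence (I) holds at all iterations before stage $r$, except with probability

$$2t_{r-1}^{170}/k\le2k^{-0.57}.$$

**Step 3: The last stage.** Let $t=t_r\ge k$, and recall that $y_r=+1$. By independence and Lemma 1b), the probability that two positive neurons satisfy their events $\mathcal G$ and are both not quiet in some common round is at most

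$$k^2\sum_\tau\chi_\tau^2\le3k^2t^{-8}.$$

So, except with probability $2/k$, all of the following hold:

- every negative neuron is quiet throughout the stage;
- every positive neuron satisfies $\mathcal G$ and the conclusion of Lemma 1c);
- at most one neuron is not quiet in each round.

Then (II) holds throughout, and the copies are the true neurons. The rounds supplied by Lemma 1c) are distinct, so the number of non-zero updates is at least

$$\frac k2\cdot\frac{400\,t_r}{\Lambda_*}\ge c\,k\theta B^2=c\,k^2T_*.$$

**Step 4: The probe.** On the event above, every positive neuron has $\phi\ge600t_r$ when the probe is first visited. Samples other than the probe never decrease $\phi$ and never change $\langle w,e_\dagger\rangle$, in any pass.

Thus, until some positive neuron is updated on the probe, each has $\langle w,x_\dagger\rangle=-\phi/2\le0$. During this time $f(x_\dagger)\le0$, so the loss is positive. Since $t_r/s\ge c'k/\bar\gamma$, such an update occurs in a given pass with probability at most

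$$k\,\Phi(-300t_r/s)\le k\exp\big(-(c'k/\bar\gamma)^2\big).$$

A union bound over $\lceil\exp(ck^2/\bar\gamma^2)\rceil$ passes adds at most $1/k$ to the failure probability. The total is below $k^{-1/2}$. Finally, $n,d\le t_r^{85}+1\le k^{90}$. ∎

## Appendix B: Proof of Lemma 1

We twice use an elementary inequality. If $S$ is a sum of $j\ge1$ independent geometric variables on $\{1,2,\dots\}$, with arbitrary parameters, then

$$\mathbb P(S=\tau)\le\frac{j^2}{\tau}\,\mathbb P(S\le\tau).\tag{8}$$

To see this, note that $S=\tau$ forces some summand $X$ to be at least $\tau/j$. Condition on the other summands, and let $z$ be $\tau$ minus their sum. The mass function of $X$ is non-increasing, so $\mathbb P(X=z)\le(j/\tau)\,\mathbb P(X\le z)$ whenever $z\ge\tau/j$. Averaging and summing over the $j$ choices of $X$ gives (8).

Write $D=D_i$. At a boundary between rounds, and for parameters $(u,\lambda)$, define

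$$Y:=\pi+\langle w,a\rangle,\qquad Z:=\lambda Y/s,\qquad \bar\nu:=\max\{\nu,t\}.$$

By (6), $|Y|\le150\bar\nu$. Within a round, these symbols refer to its start. Let $G$ be $\lambda$ times the number of pump updates in the round, and let $F$ be $1/50$ times the number of fold updates. The round adds $Gp-Fq$ to $w$. From (3),

$$1605\le\|p\|^2\le1609,\qquad 804\le\langle p,q\rangle\le808,\qquad \|q\|^2\le473.$$

The coordinate $\langle w,b_{i-1}\rangle$ never increases during the stage. At the end of the pump block,

$$\langle w,p\rangle=Y+G\|p\|^2,\qquad\text{and}\qquad \langle w,q\rangle\le Y+G\langle p,q\rangle\ \text{ if }\langle w,b_{i-1}\rangle\le0.\tag{9}$$

In particular,

$$Y<0\ \text{ and }\ \langle w,b_{i-1}\rangle\le0\quad\Longrightarrow\quad\mathbb P(\text{not quiet in the round})\le t^9\Phi(Z).\tag{10}$$

Call a round an *attempt* if $Y+G\|p\|^2\ge0$, and a *success* if $G\ge400\bar\nu$. Every success is an attempt, and the other attempts *fail*. The neuron is *searching* at a round boundary if it has had no success and fewer than $A$ failed attempts in this stage. It *moves* in a round if it makes an update.

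**Step 1: A searching neuron is small.** Initially $\bar\nu=t$. Outside the pump blocks of attempts, every increment $\Delta$ of $w$ obeys $\langle w,\Delta\rangle\le0$. It therefore raises $\|w\|^2$ by at most $\|\Delta\|^2$, which is at most $50$ times the increment of $\nu$.

Over a stretch of such updates that starts at $\nu_0$, (6) gives $\nu^2/2\le2500\nu_0^2+50\nu$. So the stretch multiplies $\bar\nu$ by at most $200$. The pump block of a failed attempt multiplies it by at most $401$. Hence a searching neuron has $\bar\nu\le Mt$.

This has two consequences.

- The neuron moves in at most $\beta Mt+1\le t^2$ of the rounds that it begins while searching.
- In such a round, as long as $G<400\bar\nu$, its pump pre-activation is below $10^6\Lambda_iMt\le\theta$. Until then, only the noisy indicator decides its pump updates.

**Step 2: Attempts rarely fail.** Condition on the past at the start of a round in which the neuron is searching. Let $g_0\le g_1$ be the numbers of pump updates needed for an attempt and for a success. Then $g_1\le400\beta Mt+1\le t^2$.

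Imagine the pump block continued indefinitely. Let $S$ be the time taken by the first $g_0$ updates, and $S'$ the time taken by the next $g_1-g_0$. These are independent sums of geometric variables, and those in $S'$ have parameter at least $1/2$. By Hoeffding's inequality, $\mathbb P(S'>4t^2)\le e^{-t^2/2}$.

An attempt means $S\le t^9$, and a failed attempt means $S\le t^9<S+S'$. By (8),

$$\begin{aligned}\mathbb P(\text{failed attempt})&\le\mathbb P(t^9-4t^2<S\le t^9)+e^{-t^2/2}\,\mathbb P(S\le t^9)\\&\le\big(8t^{-3}+e^{-t^2/2}\big)\,\mathbb P(\text{attempt})\le t^{-2}\,\mathbb P(\text{attempt}).\end{aligned}$$

Summing over the round in which each attempt occurs yields

$$\mathbb P(\text{the first }j\text{ attempts occur and fail})\le t^{-2j},\qquad 1\le j\le A.\tag{11}$$

**Step 3: A success lasts.** In a successful round, $F\ge3G/2$. This is clear if all $2t^9$ fold samples cause updates. Otherwise the round ends with $\langle w,q\rangle<0$, and (6) gives $473F>804G-1100\bar\nu\ge801G$.

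Let $a'$ be the vector $a$ of any level of this stage. Then $\langle a,a'\rangle\ge4$, so after the round the corresponding value of $Y$ is at most

$$150\bar\nu+G-4(F-G)\le150\bar\nu-G\le-t.$$

Also $\langle w,b_{i-1}\rangle\le50\bar\nu-8F<0$. By (5), $Z\le-\sqrt t$ at all levels. So (10) shows that the neuron stays quiet, except with probability $t^9e^{-t/2}$ per round.

**Step 4: Moves within a level.** Condition on the past at the start of a level. No vector $\xi$ is reused, so $w$ with its $\xi$-coordinates deleted is a homogeneous Markov chain indexed by the rounds of the level. It changes state exactly when the neuron moves. Given the sequence of states visited, the index of the $j$-th round with a move is a sum of $j$ independent geometric variables.

Let $\rho$ be the probability of moving in the first round. The first summand, and hence each such sum, has all point masses at most $\rho$. By Step 1, only $j\le t^2$ matters while the neuron is searching. Using (8) as well, we obtain for the $\tau$-th round of the level

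$$\mathbb P(\text{searching at its start, and moves in it})\le\min\{t^6/\tau,\ t^2\rho\}.\tag{12}$$

Call the neuron *exposed* if it is searching and $Z\ge-D$. An exposed neuron moves in the next round with probability at least $\Phi(-D)=t^{-22}$. Applying (12) to a fictitious extra round of the level gives

$$\mathbb P(\text{exposed at the end of the level}\mid\text{past at its start})\le t^{6-40+22}=t^{-12}.\tag{13}$$

**Step 5: Choice of the heating levels.** Suppose that $u_\ell>0$ has been chosen. Let $\psi(u)$ be the probability that the neuron, at the end of level $\ell$, is exposed for the parameters $(u,\lambda(u))$. Only finitely many states are possible, and $Z$ is continuous in $u$, so $\psi$ is upper semicontinuous. By (13), $\psi(u_\ell)<t^{-11}$. We may thus define

$$u_{\ell+1}:=\max\big(\{0\}\cup\{u\in[0,u_\ell]:\psi(u)\ge t^{-11}\}\big)<u_\ell.$$

A searching state with $Z>-D$ at $u_{\ell+1}$ is exposed for all slightly larger $u$. Therefore

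$$\mathbb P(\text{searching and }Z>-D\text{ at the start of level }\ell+1)\le t^{-11}.\tag{14}$$

If $u_{\ell+1}>0$, then with probability at least $t^{-33}$ the neuron begins level $\ell+1$ while searching and moves in its first round. By Step 1, there are at most $t^{35}$ such levels. So the sequence reaches $0$, and the number of samples listed by the end of the stage is at most

$$t+3t^{49}(t^{35}+2+A)\le t^{85}.$$

Each cooling level multiplies $Z$ by $K$. By (13), the bound (14) therefore also holds at the start of each cooling level.

**Step 6: Cooling, and claim a).** We first show that, at any time in the stage and whether or not the neuron was ready,

$$\pi+2\langle w,b_i\rangle<0\quad\Longrightarrow\quad\langle w,b_{i-1}\rangle\le0\ \text{ and }\ \phi>0.\tag{15}$$

Let $\bar F$ be the sum of $F$ over the stage so far. Then $\langle w,b_i\rangle\ge-2\bar F$, so the hypothesis gives $4\bar F>\pi$, and $\phi\ge\bar F>0$. By inspection, every possible increment $\Delta$ before stage $i$ obeys $\langle\Delta,b_{i-1}\rangle\le2\langle\Delta,e_{y_i}\rangle$. Thus $\langle w,b_{i-1}\rangle\le2\pi-8\bar F<0$, which proves (15).

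Let $\varepsilon_\ell$ be the probability that the neuron is exposed at the end of cooling level $\ell$, where $\ell=0$ denotes the last heating level. A neuron that is searching but not exposed at the end of level $\ell-1$ starts level $\ell$ with $Z<-KD$. By (15) and (10), it is quiet throughout that level, except with probability $t^{85}\Phi(-KD)\le t^{-2A}$. With (13), this gives

$$\varepsilon_\ell\le t^{-12}\varepsilon_{\ell-1}+t^{-2A},\qquad\text{so that}\qquad\varepsilon_A\le3t^{-2A}.$$

Let $\mathcal G$ be the event that one of the following occurs:

- the search ends with a success, and the neuron is quiet for the rest of the stage;
- the neuron is still searching, but not exposed, at the end of the stage.

By (11), Step 3, and the bound on $\varepsilon_A$,

$$\mathbb P(\mathcal G^c)\le t^{-2A}+t^{85}e^{-t/2}+3t^{-2A}\le t^{-A}.$$

In the first case, the final value of $Y$ is at most $-t\le-H_i$ by (5). In the second, it is below $-sD\beta/K^A=-H_i$. By (15), the neuron is parked in both cases. Step 1 and (6) also give $\|w\|\le50Mt+3t^9\le4t^9$ on $\mathcal G$. This proves a).

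**Step 7: Claims b) and c).** Let $\mu_\tau$ be the probability that the neuron begins round $\tau$ of the stage while searching and moves in it. Step 1 gives $\sum_\tau\mu_\tau\le t^2$.

A ready neuron starts the first level with $Z\le-D$, and has $\langle w,b_{i-1}\rangle\le0$ throughout the stage. Whenever it starts a level with $Z\le-D$, (10) gives $\rho\le t^{-13}$. By (12) and (14),

$$\mu_\tau\le t^{-100}+t^{-11}+t^2t^{-13}\le3t^{-11}.$$

On $\mathcal G$, the neuron can fail to be quiet only in a round that it begins while searching. In such a round it either moves or starts with $Y\ge0$. A searching neuron with $Y\ge0$ moves with probability at least $1/2$. Hence $\chi_\tau\le3\mu_\tau$, and b) follows.

Finally, suppose that a ready neuron makes no attempt. By (9), it makes no fold update. Then $\langle w,b_i\rangle\ge0$, so it is not parked. Thus a ready neuron makes an attempt on $\mathcal G$.

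By (11), a first attempt therefore occurs and succeeds, except with probability $t^{-100}+t^{-A}+t^{-2}\le2t^{-2}$. That round has at least $400t/\Lambda_i$ pump updates, and it raises $\phi$ by $F\ge600t$. This proves c). ∎

## Appendix C: Proof of Theorem 2

Let $e,b,\xi_1,\dots,\xi_{k/2}$ be orthonormal, and set

$$p_i:=e+3b+11\xi_i,\qquad q_i:=-e+3b+4\xi_i.$$

The samples are $(p_i/B,+1)$ and $(q_i/B,-1)$, separated by $\omega^*=Be$. Positive neurons start at $-4b/B$, and negative neurons at $-5b/B$.

For cyclic order, list the samples as $p_1,q_1,q_1,p_2,q_2,q_2,\dots$. For uniform sampling, list each $p_i$ once and each $q_i$ a large number $N$ of times. After any draw of $p_i$, two draws of $q_i$ then precede the next draw of $p_i$, except with probability $2/N$.

Below, pre-activations are multiplied by $B^2$. For a neuron at $(-4b+gp_i-hq_i)/B$ and $j\ne i$, they are as follows.

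| on $p_i$ | on $q_i$ | on $p_j$ | on $q_j$ |
|---|---|---|---|
| $131g-52h-12$ | $52g-26h-12$ | $10g-8h-12$ | $8g-10h-12$ |

If $g\ge1$ and $2g-2\le h\le2g$, this neuron is strictly active on $p_i$ and strictly inactive on $p_j$ and $q_j$. On $q_i$, it is strictly active when $h<2g$ and strictly inactive when $h=2g$.

Consider the following course of events. An untouched positive neuron is updated on an unused $p_i$. It then alternates two updates on $q_i$ with one on $p_i$, while no other neuron moves. This ends when $h=2g$ and $27g-12\ge\theta B^2$, at which point the loss on $p_i$ is zero. The same then happens with another neuron and another pair, $k/2$ times in all.

This course has a bounded number of updates, so it suffices to check that each has conditional probability close to one.

- While a pair is being processed, every pre-activation is bounded away from zero. As $\gamma\to0$, the probability that the noise changes an indicator before the prescribed update tends to zero. Under uniform sampling, the order of the draws fails with probability at most $2/N$.
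- Between pairs, every possible update needs the noise. The pre-activation is $-12$ for an untouched positive neuron on an unused $p_j$. It is at most $-18$ for a used neuron on such a sample, and $-15$ for a negative neuron. Since $\Phi(-12z)\to0$ and $\Phi(-15z)/\Phi(-12z)\to0$ as $z\to\infty$, the next update moves exactly one untouched positive neuron with probability tending to one.

Taking $N$ large and then $\gamma$ small, the course is followed with probability at least $1-\delta$. Each pair costs $3g\ge\theta B^2/9$ updates, for a total of at least $k\theta B^2/18=k^2T_*/18$. ∎

## Appendix D: Proof of Proposition 1

For the first claim, let $J:=\lfloor10^4T_*\rfloor+1$. Before each of the first $J$ violations, F1) gives $\|W\|_F^2\le3\cdot10^4\,\theta T_*$. So at most $3\cdot10^4k/\bar\gamma^2\le k/4$ neurons have norm above $s$. At least $k/4$ neurons of sign $y$ are then updated with probability at least $\Phi(-1)$ each. The fraction of neurons updated at this violation thus has conditional mean at least $0.039$.

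If $J$ violations occur, F1) and F2) show that these fractions sum to at most $\sqrt{3JT_*}\le0.018J$. Define the fraction to be $1$ for violations that never occur. By the Azuma–Hoeffding inequality, so small a sum has probability at most $\exp(-2(0.021)^2J)\le e^{-8T_*}$.

For the second claim, at most $3k^2T_*$ non-zero updates occur, so $\|W\|_F^2\le9k^2\theta T_*$ at all times. Some neuron of each sign therefore has norm at most $\sqrt{18k\theta T_*}\le5ks/\bar\gamma$. Each violation is then a non-zero update with conditional probability at least $\Phi(-5k/\bar\gamma)$, and the bound on the expectation follows. ∎
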